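# A Horizon-Free Approximation of Bayesian Reinforcement Learning with a Pooled Transition Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probably Upper Bounded belief-based (PUB) planning simplifies Bayesian Reinforcement Learning (RL) by capping the number of belief updates for each transition. Its caps are proportional to the horizon. In this paper, we ask whether caps need to depend on the horizon at all. They do if observations beyond the cap are discarded, as in PUB planning. They do not if the transitions that reach the cap are merged into a pool with frozen proportions and one shared counter. For every independent Dirichlet prior and every discount factor, a cap of $O(|S|^2\log(|S||A|)/\epsilon^2)$ then gives an optimistic value and a policy that are both within $\epsilon$ of Bayes-optimal, measured in reward per step. We need no resets, no mixing assumption, and no exceptional time steps. We also show that this cap is optimal up to the logarithm. Finally, we approximate Bayes-optimal behavior in polynomial space even when the discount factor is written in binary, and in time polylogarithmic in the horizon when the number of uncertain transitions is fixed.

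## Categories and Subject Descriptors

I.2.6 [Artificial Intelligence]: Learning

## General Terms

Algorithms, Theory

## Keywords

Bayesian Reinforcement Learning, Belief Updates, Dirichlet Priors, Horizon-Free Bounds

## 1. INTRODUCTION

A Bayesian agent plans over its own future beliefs as well as over the states of its environment [2]. This tells the agent how much an observation is worth, but the number of beliefs to consider grows quickly with the horizon.

Kawaguchi and Araya-López [1] proposed PUB planning to limit this growth. Each transition receives a cap, and the planner stops counting a transition once it has imagined it that many times. They used PUB planning as the benchmark for their algorithm, Probably Optimistic Transition (POT). Their caps are chosen so that they are unlikely to be reached, which makes them proportional to the horizon.

However, a cap might be reached early and still do little harm. After $z$ occurrences, the probability of a transition is known to a relative error of about $1/\sqrt z$, however rare the transition is. The difficulty is that this error is repeated at every later step, while the agent is still learning about other transitions and may make irreversible choices. It is therefore natural to ask how large the caps must be, and in particular whether they must grow with the horizon.

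In this paper, we answer this question up to a logarithmic factor. We first review Bayesian RL and PUB planning. Then, we introduce a different way to handle the cap and prove an error bound that depends on neither the horizon nor the values of the prior counts (theorem 1). We derive computational consequences in theorem 2. Lastly, we show that PUB planning itself needs caps linear in the horizon (proposition 1), and that no agent with capped records can substantially improve our bound (theorem 3).

## 2. BACKGROUND

We consider a Markov Decision Process (MDP) with a finite state space $S$, at most $|A|$ actions per state, known rewards $R(s,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. The horizon is $H=1/(1-\gamma)$. We fix an initial state $s_0$ and normalize values to lie in $[0,1]$:

$$V^\pi=(1-\gamma)\,E\Big[\sum_{t\ge0}\gamma^tR_t\Big],\qquad R_t=R(s_t,a_t).$$

### 2.1 Bayesian Reinforcement Learning

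Each state-action pair $x$ has a transition distribution $P_x$, which is either *known* or *uncertain*. An uncertain pair has a set $J_x$ of at least two possible successors and a Dirichlet prior with arbitrary counts $\alpha_x(j)>0$, $j\in J_x$. These priors are independent. Expectations include the prior, and the Bayes-optimal value $V^*$ is the supremum of $V^\pi$ over all history-dependent policies.

We use three size parameters:

- $k\ge1$ is the number of states with an uncertain action;
- $D$ is the largest number of uncertain transitions $(s,a,s')$ leaving one state;
- $d$ is the total number of uncertain transitions.

When everything is uncertain, $k=|S|$, $D=|S||A|$ and $d=|S|^2|A|$.

It is convenient to give each pair a *successor sequence*, which is i.i.d. with law $P_x$ given $P$. The $n$-th use of the pair reads the $n$-th entry.

We use the neutrality of the Dirichlet distribution [14]. If $(p_0,p_1,p_2,\dots)\sim\mathrm{Dir}(m,w_1,w_2,\dots)$, then

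$$\frac{p_1}{p_0+p_1}\sim\mathrm{Beta}(w_1,m)\ \text{ is independent of }\ (p_0+p_1,p_2,\dots)\sim\mathrm{Dir}(m+w_1,w_2,\dots).\tag{1}$$

### 2.2 Planning with Limited Belief Updates

PUB planning is described informally in [1]. We read it as optimal planning in the model that predicts successor $j$ with probability proportional to

$$\alpha_x(j)+\min\{N_x(j),\,z_x(j)\},\tag{2}$$

where $N_x(j)$ is the number of occurrences so far and $z_x(j)$ is the cap. We write $V^*_{PUB}$ for the optimal value of this model.

Other ways of limiting belief updates also depend on the horizon or restrict the environment. The analyses of BEB [3], BOLT [4] and POT [1] freeze a whole pair after a number of visits polynomial in $H$. Arumugam and Singh [5] plan up to an information horizon, for priors with finite support. That quantity is small only if every policy quickly identifies the true MDP.

Horizon-free bounds are known in frequentist episodic RL [6, 7]. They bound the number of episodes, each of which supplies $H$ observations and a reset. In our setting the agent has a single life, and the benchmark is itself a learner.

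The closest results to our main lemma concern relative perturbations of finite Markov chains [8] and stochastic games [9, 10]. There, a small relative error $\delta$ in the transition probabilities changes values by $O(\delta)$ times the number of states, whatever the horizon. These results give no bound for a belief MDP, which has infinitely many states. We prove a bound in which only the physical states are counted.

We also borrow two ideas. Bounding a value by revealing information is known as information relaxation [11], and the optimistic Gittins index [12] reveals an arm's parameter after a fixed number of pulls. Acting on a posterior sample as though it were true is the approach of Strens [13].

## 3. ALGORITHM: POOLED TRANSITION

Consider a pair with two common successors, of probabilities about $0.8$ and $0.2$, and a very rare trap. Under equation (2) with equal caps $z$, the two common successors soon look equally likely, and the predicted probability of the trap stops falling. Our algorithm, called Pooled Transition (PT), avoids both errors. It freezes the *ratio* of the common successors and continues to count their *total*.

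Fix an integer cap $z\ge1$. For each uncertain pair, a pooled belief $b$ stores a pool $K\subseteq J_x$, a pool weight $m$, a distribution $q$ on $K$, and weights $w_j$ for $j\notin K$. The initial belief $b_0$ has $K=\emptyset$, $m=0$ and $w_j=\alpha_x(j)$. Let $n=m+\sum_{j\notin K}w_j$. In the planning model, using the pair has one of the following outcomes.

1. With probability $m/n$, the outcome is "pool". The next state is drawn from $q$, and $m$ increases by one.
2. With probability $w_j/n$, the outcome is $j\notin K$. The next state is $j$, and $w_j$ increases by one.

If an outcome of the second kind makes $w_j=\alpha_x(j)+z$, then $j$ *joins* the pool. We draw $B\sim\mathrm{Beta}(w_j,m)$, with $B=1$ if $m=0$, and set

$$q\leftarrow(1-B)\,q+B\,\mathbf 1_j,\qquad m\leftarrow m+w_j,\qquad K\leftarrow K\cup\{j\}.\tag{3}$$

Once $K=J_x$, the weight $m$ has no effect, and PT forgets it. Known pairs keep their known transitions.

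Let $G(b,s)$ be the optimal value of this planning model, and let $\pi(b,s)$ be an optimal stationary policy. In the real environment, PT follows $\pi$. It treats every successor in $K$ as the outcome "pool" and draws the variables $B$ itself. We write $V^{PT}$ for its real value under the prior.

Thus, only the first $z$ occurrences of a transition update the belief individually. Later ones advance a single counter shared within the pair. Section 4.1 shows that this counter cannot simply be stopped as well.

### 3.1 Theoretical Properties of the Algorithm

We first show that the planning model is optimistic. We then bound its error, and lastly turn it into a finite model.

### 3.1.1 Optimism

Call an agent *informed* if, whenever a successor joins a pool $K$, it is told the true conditional distribution $P_x(\cdot\mid K)$.

**Lemma 1** (Optimism).

(a) *The planning model is the belief MDP of an informed agent, with $q=P_x(\cdot\mid K)$. In particular, $V^*\le G(b_0,s_0)$.*

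(b) *Let $b'$ be the random belief obtained from $b$ by one use of any fixed pair. Then $E\,G(b',u)\ge G(b,u)$ for every fixed state $u$.*

*Proof.* (a) We claim that, given an informed agent's knowledge, the vectors $(P_x(K),(P_x(j))_{j\notin K})$ are independent across pairs and have laws $\mathrm{Dir}(m,w)$. This holds initially. Observing $j\notin K$ increases $w_j$ by one. Observing $j\in K$ has likelihood $P_x(K)q(j)$ with $q$ known, so it increases $m$ by one. At a join, the only new information is the ratio $P_x(j)/P_x(K\cup\{j\})$. By equation (1), this ratio has the law of $B$ and is independent of the merged vector. This proves the claim and identifies the belief MDP. The inequality holds because an informed agent may ignore what it is told.

(b) An informed agent starting at $(b',u)$ can maintain a second belief, which starts at $b$ and is updated with the future transitions only. Each pool of the second belief is always contained in the corresponding pool of the first. Hence the agent knows every ratio that the second belief requires, and it can follow $\pi$ on the second belief. This policy earns at most $G(b',u)$ given $b'$. Averaged over $b'$, the model $P$ has the law described by $b$, so the policy earns exactly $G(b,u)$ on average. □

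### 3.1.2 Approximation Error

Consider a process $(b_t,s_t,a_t)$ that starts at $(b_0,s_0)$, is adapted to a filtration $(\mathcal F_t)$, and has $a_t=\pi(b_t,s_t)$. We call it *compatible* if, given $\mathcal F_t$, each step follows the planning model with one exception. After the outcome "pool", the next state is drawn from an $\mathcal F_t$-measurable distribution $\tilde q_t$ on $K$, which may differ from the stored distribution $q_t$.

The next lemma is the main step. Its proof resembles Tanaka's formula for local time. The difference $G(b_t,u)-G(b_t,s_t)$ is bounded, is nearly a submartingale, and vanishes at every visit to $u$. Therefore, its jumps upon leaving $u$ have a bounded expected total, however often $u$ is visited.

**Lemma 2** (Stability). *For a compatible process, suppose that there are nonnegative, nondecreasing, adapted processes $\delta^u_t$, $u\in S$, such that*

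$$|q_t(j)-\tilde q_t(j)|\le\delta^{s_t}_t\,\tilde q_t(j)$$

*for every $j$ in the pool of the pair used at time $t$. Let $\Delta_t=\sum_u\delta_t^u$. Then*

$$G(b_0,s_0)-(1-\gamma)E\sum_{t\ge0}\gamma^tR_t\le2\,E\min\{1,4\Delta_\infty\}.$$

*Proof.* Write $E_t$ for expectation given $\mathcal F_t$, and put

$$X_t=G(b_t,s_t),\qquad Y^u_t=G(b_t,u)-X_t\in[-1,1],\qquad \ell_t=\gamma E_t\big|Y^{s_t}_{t+1}\big|.$$

Define the one-step error $e_t$ by

$$X_t=(1-\gamma)R_t+\gamma E_tX_{t+1}+e_t.\tag{4}$$

By the Bellman equation for $G$, we have $e_t=0$ if the current pair is known or has an empty pool. Otherwise, let $b^+$ be the belief after the outcome "pool", which does not depend on the next state. Since $q_t-\tilde q_t$ sums to zero,

$$e_t=\gamma\frac mn\sum_{j\in K}\big(q_t(j)-\tilde q_t(j)\big)\big(G(b^+,j)-G(b^+,s_t)\big).$$

Thus $|e_t|\le\delta^{s_t}_t\ell_t$ in all cases.

The conditional law of $b_{t+1}$ is that of the planning model, so lemma 1(b) applies. Let $\kappa_t=1-\gamma+|e_t|$. With equation (4), we obtain

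$$\gamma E_tY^u_{t+1}\ge\gamma G(b_t,u)-X_t+(1-\gamma)R_t+e_t\ge Y^u_t-\kappa_t.$$

It follows that

$$\gamma E_t(Y^u_{t+1})^+\ge(Y^u_t)^+-\kappa_t+\tfrac12\ell_t\,\mathbf 1\{s_t=u\}.\tag{5}$$

For $u\ne s_t$, this is Jensen's inequality. For $u=s_t$, it follows from $Y^u_t=0$ and $y^+=(|y|+y)/2$.

Let $\Psi_0=0$ and $\Psi_{t+1}=\sum_u\delta^u_t(Y^u_{t+1})^+$, so that $0\le\Psi_{t+1}\le\Delta_t$. Multiply inequality (5) by $\delta_t^u$ and sum over $u$. As each $\delta^u$ is nondecreasing,

$$\gamma E_t\Psi_{t+1}\ge\Psi_t+\big(\tfrac12-\Delta_t\big)|e_t|-(1-\gamma)\Delta_t.$$

Let $\tau$ be the first time with $\Delta_t>1/4$. For an integer $N$, let $\sigma=\min\{\tau,N\}$, and set $\Delta_{-1}=0$. Multiplying by $\gamma^t$ and summing over $t<\sigma$ gives

$$\tfrac14E\sum_{t<\sigma}\gamma^t|e_t|\le E\big[\gamma^\sigma\Psi_\sigma+(1-\gamma^\sigma)\Delta_{\sigma-1}\big]\le E\Delta_{\sigma-1}\le E\min\{\tfrac14,\Delta_\infty\}.$$

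Finally, iterate equation (4) up to time $\sigma$ and let $N\to\infty$. Rewards are nonnegative and $X_\tau\le1$, so the quantity to be bounded is at most

$$E\sum_{t<\tau}\gamma^t|e_t|+\Pr(\tau<\infty).$$

Each term is at most $E\min\{1,4\Delta_\infty\}$. □

We next show that errors do not accumulate over successive joins. The *coarse sequence* of a pair is its successor sequence, with every occurrence of a successor after its $z$-th replaced by "pool". It determines the order of the joins and the weights at each join. After each join, we compare three distributions on the pool:

- the distribution $q$ drawn by PT;
- the true distribution $p=P_x(\cdot\mid K)$;
- the distribution $\bar q$ obtained by replacing each $B$ in equation (3) by its mean.

**Lemma 3.** *Let $\Lambda_u$ be the largest absolute log-ratio between two of $q(j),p(j),\bar q(j)$, over all uncertain pairs at state $u$, all their joins, and all $j$ in the resulting pools. Let $\lambda=\ln(3D)$. If $z\ge9\lambda$, then $E\Lambda_u\le5\sqrt{\lambda/z}$.*

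*Proof.* Fix a pair and condition on its coarse sequence. In the planning model, this sequence evolves without reference to the variables $B$. Hence, by lemma 1(a), the true ratios at the joins are conditionally independent and have the same Beta laws as PT's draws. So $p$ and $q$ are conditionally i.i.d. with mean $\bar q$.

Fix an integer $1\le r\le z/2$. For $a>r$, define

$$f(a)=\frac{\Gamma(a+r)\Gamma(a-r)}{\Gamma(a)^2}=\prod_{i=1}^r\Big(1+\frac r{a-i}\Big).$$

This function is decreasing and at least one. If $B\sim\mathrm{Beta}(a,a')$, then $E[B^r]E[B^{-r}]=f(a)/f(a+a')$.

Let $B_i\sim\mathrm{Beta}(w_i,m_i)$ be the draw at the $i$-th join. Then $w_i\ge z$ and $m_{i+1}\ge m_i+w_i$. If $j$ enters at join $h$, then after join $g$ we have $q(j)=B_h\prod_{i=h+1}^g(1-B_i)$. The resulting product telescopes:

$$E[q(j)^r]\,E[q(j)^{-r}]=\frac{f(w_h)}{f(m_h+w_h)}\prod_{i=h+1}^g\frac{f(m_i)}{f(m_i+w_i)}\le f(z)\le e^{2r^2/z}.$$

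By independence and Jensen's inequality, each of the six ratios between $q(j)$, $p(j)$ and $\bar q(j)$ therefore has $r$-th moment at most $e^{2r^2/z}$. The same holds without conditioning.

There are at most $6D^2\le e^{2\lambda}$ such ratios at state $u$. Hence

$$E\Lambda_u\le\frac1r\ln Ee^{r\Lambda_u}\le\frac{2\lambda}r+\frac{2r}z.$$

The choice $r=\lceil\sqrt{z\lambda}\,\rceil\le z/2$ gives $E\Lambda_u\le4\sqrt{\lambda/z}+2/z\le5\sqrt{\lambda/z}$. □

We can now state the main result.

**Theorem 1.** *For every prior as in section 2.1, every discount factor, and every cap $z\ge1$,*

$$V^{PT}\le V^*\le G(b_0,s_0)\le V^{PT}+50\,k\sqrt{\frac{\ln(3D)}z}.$$

*In particular, a cap of $O(k^2\ln(3D)/\epsilon^2)$ makes both the planned value and the real value of PT $\epsilon$-close to $V^*$.*

*Proof.* Only the last inequality remains, and it is trivial if $z<9\lambda$. Run PT in the real environment. Let $\mathcal F_t$ contain the history, PT's draws so far, and the true distributions $p$ of the current pools. PT is then an informed agent that ignores its extra information. By the proof of lemma 1(a), its process is compatible, with $\tilde q_t=p$.

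Let $\delta^u_t$ be the largest value of $|q(j)/p(j)-1|$ that has arisen at state $u$ by time $t$, or zero if there is none. Then $\delta_t^u\le e^{\Lambda_u}-1$, and only $k$ states contribute. Moreover,

$$\min\Big\{1,\,4\sum_u(e^{\Lambda_u}-1)\Big\}\le5\sum_u\Lambda_u.$$

This is immediate if some $\Lambda_u\ge1/5$. Otherwise it follows from $4(e^y-1)\le5y$ on $[0,1/5]$. Lemmas 2 and 3 now bound the error by $10\sum_uE\Lambda_u\le50k\sqrt{\lambda/z}$. □

### 3.1.3 Computational Complexity

Dynamic programming over all counts takes time $(H\log(1/\epsilon))^{O(d)}$, and its depth-first version takes space polynomial in $H$. Both are exponential in the number of digits of $\gamma$. We remove this dependence by combining PT with Morris's approximate counter [15].

**Theorem 2.** *Suppose that the problem, including $\gamma$, is given by rational numbers with $\mathcal L$ bits in total, and let $0<\epsilon<1/2$. One can compute $V^*$ within $\epsilon$, together with a randomized finite-memory policy of value at least $V^*-\epsilon$, in time*

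$$\Big(\frac{d\log(2H)}\epsilon\Big)^{O(d)}\mathrm{poly}(\mathcal L).$$

*The value estimate, and the policy's action at any given state and memory, can also be computed in space $\mathrm{poly}(\mathcal L,1/\epsilon)$.*

*Proof.* It suffices to obtain error $O(\epsilon)$ for rational $\epsilon$. Set

$$\delta=\epsilon/k,\qquad z=\lceil25k^4\lambda/\epsilon^4\rceil,\qquad \eta=\epsilon/(dz),\qquad T=\lceil H\ln(1/\epsilon)\rceil.$$

Rewards from time $T$ onward contribute at most $\epsilon$. By lemma 3 and Markov's inequality, $\max_u\Lambda_u\le\delta$ with probability at least $1-\epsilon$.

*Step 1: a finite memory.* For each pair, $m=\sum_{j\in K}(\alpha_x(j)+z)+v$, where $v$ is the number of "pool" outcomes. In place of $v$, store a level $i$, initially zero. At each such outcome, increase it with probability $(1+h)^{-i}$, where

$$h=\frac{\epsilon\eta^2}{2d\,(1+\lceil\log_2T\rceil)}.$$

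Let $\hat v=((1+h)^i-1)/h$. An increment of $\hat v$ has conditional mean $1$ and conditional variance $h\hat v$. So $\hat v-v$ is a martingale indexed by $v$, with variance $hv(v-1)/2$. By Doob's inequality, the bound $|\hat v-v|\le\eta v$ fails somewhere in a given dyadic range of $v$ with probability at most $2h/\eta^2$. Hence it holds for all pairs and all $v\le T$ with probability at least $1-\epsilon$.

We stop each counter at the first level $I$ with $\hat v>2T$, which does not affect this event. Note that $I=\mathrm{poly}(d,\log(2H),1/\epsilon)$.

Define $\hat m$ from $\hat v$, and define $\hat q$ by using $B=w_j/(w_j+\hat m)$ in equation (3). While the counters are accurate, each factor of $\hat q(j)$ is within $e^{\pm2\eta}$ of the corresponding factor of $\bar q(j)$. There are at most $d$ factors, and $d\eta\le\delta$. Thus, with probability at least $1-2\epsilon$,

$$|\ln(\hat q(j)/q(j))|\le3\delta\quad\text{and}\quad|\ln(\hat q(j)/p(j))|\le3\delta\quad\text{for all pools up to time }T.\tag{6}$$

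The memory consists of the capped counts, the current levels, the order of joins within each pair, and the level at each join. It takes $(dzI)^{O(d)}$ values. Every change raises a count or a level, so there are at most $M=d(z+I)$ changes.

*Step 2: a finite game.* Fix a rational $\rho\in[e^{6\delta},e^{7\delta}]$. Consider the following game on states and memories. The agent chooses an action. An adversary then chooses a pool distribution $\tilde q(j)\propto\xi_j\hat q(j)$ with $\xi\in[1,\rho]^K$. The outcome is drawn with the weights $(\hat m,w)$, and after "pool" the next state is drawn from $\tilde q$. Let $W$ be the value of this game.

The *exact variant* of the game uses the weights $(m,w)$ instead, so its coarse sequences have their true law. While the counters are accurate, the total variation distance between the two outcome laws is at most $2\eta$ times the exact probability of an outcome other than "pool". There are at most $dz$ such outcomes. For any two strategies, the games can therefore be coupled up to time $T$, except with probability $\epsilon+2\eta dz=3\epsilon$. Their payoffs differ by $O(\epsilon)$.

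Suppose that the agent plays PT in the exact variant. Under inequality (6), every allowed $\tilde q$ is within a factor $e^{\pm10\delta}$ of $q$. Replace $\tilde q$ by $q$ from time $T$, or from the first failure of the bound on $\hat q/q$ if that is earlier. This changes the payoff by $O(\epsilon)$. Lemma 2 now applies with $\delta^u_t=e^{10\delta}-1$ at the $k$ uncertain states, whatever the adversary does. Hence

$$W\ge G(b_0,s_0)-O(\epsilon)\ge V^*-O(\epsilon).$$

Conversely, by lemma 1(a), the real environment is the exact variant against an adversary who plays $p$ and generates it with its own Beta draws. Under inequality (6), this choice is allowed up to time $T$. So a strategy that guarantees $W-\epsilon$ in the game has real value at least $W-O(\epsilon)$. Such a strategy is $O(\epsilon)$-Bayes-optimal, and $|W-V^*|=O(\epsilon)$.

*Step 3: solving the game.* We process the memories backward. At a fixed memory, we have a discounted game on $S$ that ends, with a known payoff, when the memory changes. The adversary minimizes a linear-fractional function of $\xi$, so we may restrict it to $\xi\in\{1,\rho\}^K$.

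In a finite discounted game of perfect information, both players have pure stationary strategies that are optimal from every state [16]. Hence the value is the statewise minimum of the values of at most $2^d$ MDPs, each of which is solvable by linear programming. The agent's greedy strategy for this value is optimal.

At each memory, round the values down to multiples of $\epsilon/(M+1)$. By induction, the final estimate is at least $W-\epsilon$, and the combined strategy guarantees that estimate. Tabulating all memories gives the time bound. A depth-first evaluation has depth at most $M+1$ and stores the values of at most $2d$ successor memories per level, which gives the space bound. □

## 4. LOWER BOUNDS

In this section, we show that discarding observations forces the caps to grow with the horizon, and that the rate in theorem 1 is nearly optimal.

### 4.1 Discarding Observations

Consider a start state with two actions, each of which leads to "win" or "lose". Both of these states return to the start, and only "win" has a reward, equal to one. The first action wins with probability $p\sim\mathrm{Beta}(1,1)$. The second wins with a known probability $\nu$. As in [1], the caps may depend on the prior of the pair and on the horizon.

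**Proposition 1.** *There is a constant $c>0$ with the following property. For all large $H$ and all integer caps $z_1,z_2\le cH$ on wins and losses, $|V^*_{PUB}-V^*|\ge1/40$ for at least one $\nu\in\{0,1/2\}$.*

*Proof.* As $H\to\infty$, we have $V^*\to\frac12E\max\{\nu,p\}$. Revealing $p$ gives the upper bound, and exploring for a long fixed time gives the lower bound. The expectation equals $1/2$ for $\nu=0$ and $5/8$ for $\nu=1/2$.

In the PUB model, the winning probability is the constant $\mu=(1+z_1)/(2+z_1+z_2)$ once both caps are reached. Capping one outcome only makes the other more likely. So, by a monotone coupling, both caps are reached no later than in the uncapped model. In that model, the number of wins in $t$ trials is uniform on $\{0,\dots,t\}$. Hence some cap remains unreached after $t$ trials with probability at most $2cH/(t+1)$.

Taking $t=\lceil\sqrt c\,H\rceil$ shows that, under any policy, the trials made before both caps are reached have expected normalized discounted weight at most $3\sqrt c+o(1)$. Therefore

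$$\big|V^*_{PUB}-\tfrac12\max\{\nu,\mu\}\big|\le3\sqrt c+o(1).$$

Since $|\mu-\frac12|+|\max\{\frac12,\mu\}-\frac58|\ge\frac18$, one of the two errors is at least $\frac1{32}-3\sqrt c-o(1)$. We may take $c=10^{-6}$. □

Freezing a whole pair after $o(H)$ visits fails as well. Let an unrewarded state move to an absorbing state of reward one with probability $p\sim\mathrm{Beta}(1,H)$, and stay otherwise. Given $p$, the value is $\gamma p/(1-\gamma+\gamma p)$. Thus $V^*\to E[Z/(1+Z)]<1/2$, where $Z$ is a standard exponential variable. The frozen model always predicts $(1+o(1))/H$, so its value tends to $1/2$.

### 4.2 A Chain Environment

The *record* of an uncertain pair is the list of its observed successors. We *close* the record as soon as every possible successor has appeared at least $z$ times. An agent is *$z$-capped* if its action distribution depends only on the current state, the records, and an independent random seed. The agent may be tailored to the problem and to $\gamma$. PT is $z$-capped, and so is every stationary policy of the PUB model with caps at most $z$.

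**Theorem 3.** *There is a universal constant $c>0$ with the following property. For every even $k\ge2$ and every $z\ge1$, there is a problem with $k$ uncertain states, $|S|=3k/2+2$ and $|A|=D=2$ in which, for all $\gamma$ close enough to one, every $z$-capped agent has value at most*

$$V^*-c\min\{1,k/\sqrt z\}.$$

*Proof.* Let $L=k/2$. A $z$-capped agent is also capped at every larger number. We may therefore assume $z\ge CL^2$, for a large universal constant $C$, and prove a loss of $\Omega(L/\sqrt z)$.

We use a variant of the chain problem [13], with states $u_0,\dots,u_{L+1}$ and $y_{ia}$ for $1\le i\le L$ and $a\in\{1,2\}$.

- At $u_i$ with $1\le i\le L$, action $a$ leads to $y_{ia}$ with probability $0.8$ and slips to $y_{i,3-a}$ otherwise.
- From $y_{ia}$, the chain moves to $u_{i+1}$ with probability $p_{ia}\sim\mathrm{Beta}(z,z)$ and to $u_{i-1}$ otherwise.
- The end states $u_0$ and $u_{L+1}$ move to $u_1$ and $u_L$, respectively, with a small probability $\zeta>0$, and stay otherwise.

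The reward is one at $u_{L+1}$ and zero elsewhere.

*Stationary policies.* Suppose that action 1 is chosen at $u_i$ with probability $\theta_i$. The chain then moves up from level $i$ with probability

$$p_i=(0.2+0.6\theta_i)p_{i1}+(0.8-0.6\theta_i)p_{i2}.$$

The stationary flows $F_i$ from level $i$ to level $i+1$ satisfy $F_i/F_{i-1}=p_i/(1-p_i)$. The average reward is

$$g(\theta)=\frac{F_L}{F_0+F_L+2\zeta\sum_{i=1}^L(F_{i-1}+F_i)}.$$

This is increasing in each $p_i$. Its maximum $g^*$ is attained by choosing the better action at every level, and we write $p_i^*$ for the resulting probabilities.

*Bad levels.* Once all records are closed, a capped agent follows a stationary policy $\theta$ determined by the records and the seed. The closed records depend only on the successor sequences. Call level $i$ *bad* if $p_i^*-p_i\ge0.3/\sqrt z$.

Let $t=\lceil4\sqrt z\,\rceil\le z$. The number of upward moves in the first $2z+t$ uses of $y_{ia}$ is beta-binomial, with mean $z+t/2$ and variance less than $2z$. By Chebyshev's inequality, the record closes within these uses with probability at least $1/2$. In that case, both posterior parameters lie in $[2z,2z+t]$. The posterior law of $\sqrt z(p_{ia}-\frac12)$ then has its mean in $[-1,1]$ and is asymptotically normal with variance $1/16$, uniformly in these parameters.

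If this happens for both records of level $i$ and $C$ is large, then each of the events

$$p_{i1}-p_{i2}\ge1/\sqrt z,\qquad p_{i2}-p_{i1}\ge1/\sqrt z$$

has probability at least a positive universal constant, given all closed records and the seed. Whatever $\theta_i$ is, one of these events makes the level bad. So the number $N$ of bad levels satisfies $EN\ge c_1L$ for a universal $c_1>0$.

*Their cost.* Let $\mathcal E$ be the event $\sum_{i,a}|p_{ia}-\frac12|\le\frac18$. Since $\mathrm{Var}(p_{ia})\le1/(8z)$, Markov's inequality gives $\Pr(\mathcal E^c)\le6L/\sqrt z\le c_1/2$ for large $C$. Hence $E[N\mathbf 1_{\mathcal E}]\ge c_1L/2$.

On $\mathcal E$, the sum $\sum_i\operatorname{logit}p_i$ lies in $[-1,1]$ for every $\theta$. As $\zeta\to0$, the reward $g(\theta)$ converges to the logistic function of this sum, uniformly on $\mathcal E$ and in $\theta$. The logistic function has slope at least $0.19$ on $[-1,1]$, and the logit has slope at least $4$. Thus $g^*-g(\theta)\ge N/(5\sqrt z)-o(1)$ on $\mathcal E$. Elsewhere the difference is nonnegative. We can therefore fix $\zeta$ so that every capped agent satisfies

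$$E[g^*-g(\theta)]\ge\frac{c_1L}{20\sqrt z}.$$

*Discounting.* Fix $P$. Because of the slips, each uncertain transition occurs within a bounded number of steps with probability bounded away from zero, from any state and under any policy. So the expected time to close all records is bounded uniformly over agents. Also, the stationary policies give a compact family of irreducible chains, so their discounted values converge to $g(\theta)$ uniformly as $\gamma\to1$.

By dominated convergence, every capped agent has value at most $Eg(\theta)+o(1)$, uniformly over agents. In contrast, an unrestricted agent can explore for a long fixed time and then choose the empirically better action at each level. This gives $V^*\ge Eg^*-o(1)$ and completes the proof. □

## 5. CONCLUSION

In this paper, we asked how many belief updates per transition Bayesian planning requires. When later observations are discarded, the number must be linear in the horizon. When they are pooled, it is independent of the horizon and of the prior counts. For bounded $D$ and small $\epsilon$, theorems 1 and 3 show that the smallest cap that works at every horizon is $\Theta(k^2/\epsilon^2)$. For general $D$, the two bounds differ by a factor of order $\log D$.

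The results are theoretical. We have not optimized the constants or tested PT experimentally, and the running time in theorem 2 is still exponential in the number of uncertain transitions.

Future work includes deciding whether the factor $\log D$ is necessary. Another question is which other priors admit horizon-free caps, since our construction relies on the neutrality of the Dirichlet distribution.
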